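# The Price of Accelerating the Trust-Region Proximal Point Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The trust-region Proximal Point Method (TRPPM) centers every subproblem at the current iterate. Accelerated schemes use extrapolated centers, where the trust region may *miss*: it may contain no point as good as the initial one, or no feasible point at all. We determine how many misses acceleration requires on proper, closed, convex functions. Let $R$ bound the initial distance to a minimizer, let $t\le R$ be the radius, and suppose that an infeasible subproblem returns a separating hyperplane. For deterministic methods with at most $m$ misses, in dimension $d\ge 2(m+1)$, the optimal number of exact subproblem solves for relative accuracy $\varepsilon\in[0,1/3]$ is
$$
\Theta\!\left(\frac Rt\cdot\frac{\ell}{\sqrt{m+\ell}}+\Big(\frac{R\ell}{t}\Big)^{2/3}\right),\qquad \ell=\min\Big\{d,\ \log\frac1\varepsilon,\ \frac{R^2}{t^2}\Big\}.
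$$
Thus, until the second term takes over, a large speed-up $s$ over the best miss-free method costs order $s^2\ell$ misses. The lower bound also holds for finite-valued objectives and, in high dimension, for randomized methods. The accelerated part of the trade-off is attained by a new method that uses no function values, multipliers or line search.

## 1 Introduction

Many problems in learning and inference take the form
$$
\min_{x\in\mathbb R^d} f(x),
$$
where $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. The value $+\infty$ encodes constraints, including constraints that an algorithm discovers only when it comes near them.

The Proximal Point Method (Rockafellar, 1976) applies to this whole class, but it can converge sublinearly. Li, Gruntkowska and Richtárik (2026) restrict its subproblem to a Euclidean ball:
$$
x_{k+1}=\operatorname*{argmin}_{z\in\mathcal B_t(x_k)}\Big\{f(z)+\frac{\lambda_k}{2}\|z-x_k\|^2\Big\}.\tag{TRPPM}
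$$
They show that the objective gap contracts by $(1+t/R)^{-1}$ whenever the ball constraint is active. Such steps coincide with those of the Broximal Point Method (BPM), which is the case $\lambda_k=0$.

Halving the gap in this way can take order $R/t$ steps. Carmon et al. (2020) reduce this to roughly $(R/t)^{2/3}$ by centering the balls at extrapolated points. Extrapolation gives up a basic stability property of TRPPM, because the new ball need not contain any acceptable point.

**Definition 1.1.** A subproblem with center $u$ is a *miss* if $f>f(x_0)$ everywhere on $\mathcal B_t(u)$. In particular, it is a miss if it is *infeasible*, that is, if $\mathcal B_t(u)\cap\operatorname{dom}f=\emptyset$.

One might hope that a few misses buy a large speed-up.

**Example 1.2.** Let $x_0=0$, and let $f(x)=-x$ for $x\le a$ and $f(x)=+\infty$ for $x>a$, with $a\in[0,R]$ unknown. BPM needs about $a/t$ steps. Alternatively, advance the center in strides of $\sqrt{Rt}$ until a subproblem is infeasible, and then run BPM from the last feasible answer. This takes $O(\sqrt{R/t})$ subproblems and one miss.

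How fast can a trust-region method be on the whole convex class if it may miss only $m$ times? We answer this question up to absolute constants whenever $d\ge2(m+1)$. The gain in Example 1.2 does not survive: at fixed accuracy, $m$ misses save at most a factor of order $\sqrt{m+1}$.

## 2 Contributions

Write $\rho=R/t$ and $L=\log(1/\varepsilon)$.

- **A tight trade-off between speed and misses.** Theorem 4.3 gives the deterministic minimax complexity jointly in $\rho$, $\varepsilon$, $m$ and $d\ge2(m+1)$. It includes exact minimization.
- **Acceleration forces misses.** The lower bound places no restriction on the centers, and it holds even if each subproblem reveals $f$ on its entire ball. At fixed accuracy, large $\rho$ and high dimension, every method with a budget of $O(\rho^{2/3})$ subproblems spends a constant fraction of that budget on infeasible ones in the worst case.
- **An accelerated method with a miss budget.** ATRPPM uses only subproblem solutions and infeasibility certificates. It needs no description of the domain.
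- **The best miss-free methods.** For $d\ge2$, BPM is optimal among deterministic miss-free methods, up to constants, when $d\ge\min\{L,\rho^2\}$. In smaller dimension a guided variant, GTRPPM, is optimal.

Section 3 discusses earlier work and Section 4 states the results. All proofs are in the appendix.

*Table 1: Subproblems needed for relative accuracy $\varepsilon$, with $\lambda_k=0$.*

| Method | Subproblems | Misses |
|---|---|---|
| BPM (Richtárik and Li, 2026) | $O(\min\{\rho\sqrt L,\rho^2\})$ | $0$ |
| Ball acceleration (Carmon et al., 2020, 2022), known domain | $\rho^{2/3}$ times logarithmic factors | not controlled |
| GTRPPM | $O(\rho\sqrt d)$, even for $\varepsilon=0$ | $0$ |
| ATRPPM, for $L\le\rho^2$ and $1\le m\le8(\rho L)^{2/3}$ | $m+6\rho L/\sqrt m$ | at most $m$ |

## 3 Several views of the trust-region step

**Broximal iterations.** Gruntkowska et al. (2025) prove that BPM terminates within $\lceil\rho^2\rceil$ steps. Richtárik and Li (2026) obtain the rate $\exp(-2K^2/\rho^2)$ after $K$ steps, and termination in $O_d(1+\rho)$ steps in fixed dimension. These results concern one iteration scheme. Here it is compared with all methods that use the same subproblem.

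**Acceleration.** Carmon et al. (2020) accelerate ball minimization through the framework of Monteiro and Svaiter (2013), using gradients and bisection. They prove an $\Omega(\rho^{2/3})$ lower bound that does not grow with $L$. Carmon et al. (2022) remove the bisection by using the subproblem's multiplier, and they allow a known constraint set. Neither work limits misses. Without such a limit, our bound becomes $(\rho L)^{2/3}$ for $L\le\rho^2$, whereas theirs has a full logarithmic factor in the accuracy.

**Serious and null steps.** ATRPPM uses the two-sequence extrapolation of Nesterov (1983) and Güler (1992). Learning from a rejected step through a cutting plane comes from bundle methods (Lemaréchal et al., 1995; Lan, 2015).

**Chasing convex bodies.** Friedman and Linial (1993) introduced the problem of following convex sets with little movement. For nested Euclidean sets, Bubeck et al. (2020) obtained the competitive ratio $O(\sqrt{d\log d})$, and the preprint [CN26] removes the logarithm. GTRPPM uses this as a black box.

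**Lower bounds.** We use resisting oracles (Nemirovski and Yudin, 1983) and random hidden directions (Woodworth and Srebro, 2016; Carmon et al., 2020). Usually each query consumes a dimension. Our adversary uses $O(m+\ell)$ dimensions, however many queries there are. This rests on a volume argument in the spirit of DeVore et al. (2013).

## 4 Complexity Theory of TRPPM

**Assumption 4.1.** The function $f$ is proper, closed and convex, $x_0\in\operatorname{dom}f$, and $f$ has a minimizer $x_\star$ with $\|x_0-x_\star\|\le R$. We call such $f$ *admissible*.

**Definition 4.2.** A *call* specifies a center $u\in\mathbb R^d$ and a parameter $\lambda\ge0$.

- If $\mathcal B_t(u)$ meets $\operatorname{dom}f$, the call returns
$$z=\operatorname*{argmin}_{y\in\mathcal B_t(u)}\Big\{f(y)+\frac\lambda2\|y-u\|^2\Big\}.$$
For $\lambda=0$ it returns the solution nearest to $u$. The call is *active* if $\|z-u\|=t$, and its *normal* is then $e=(u-z)/t$. Otherwise it is *inactive*.
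- If the call is infeasible, it returns a *certificate*: a unit normal $e$ with $\langle e,u-y\rangle\ge t$ for all $y\in\operatorname{dom}f$. A method must work for every valid choice of certificates.

An inactive call with $\lambda=0$ returns a global minimizer. A point $\hat x$ has *relative accuracy* $\varepsilon$ if $f(\hat x)-f_{\inf}\le\varepsilon(f(x_0)-f_{\inf})$.

Let $N_\star$ be the least $N$ for which some deterministic method, given $x_0,d,R,t,\varepsilon,m$, reaches this accuracy on every admissible $f$ with at most $N$ calls and at most $m$ misses.

The lower bounds apply to stronger *local methods*, which also receive the restriction of $f$ to $\mathcal B_t(u)$ at every call.

**Theorem 4.3 (Main result).** *There are absolute constants $c,C>0$ with the following property. Let $\rho\ge1$, $\varepsilon\in[0,1/3]$, $m\ge0$ and $d\ge2(m+1)$. Put*
$$
\ell=\min\{d,\log(1/\varepsilon),\rho^2\},\qquad H=\frac{\rho\ell}{\sqrt{m+\ell}}+(\rho\ell)^{2/3}.
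$$
*Then $cH\le N_\star\le CH$. The lower bound holds for local methods in each of the following settings:*

1. *The method is deterministic, and only infeasible calls count against $m$.*
2. *The method is deterministic, and $f$ is promised to be finite and Lipschitz, with no bound on the Lipschitz constant.*
3. *The method is randomized, always respects both budgets, and succeeds with probability at least $1/2$. Only infeasible calls count against $m$, and $d\ge C\rho^2\log\rho$.*

**Remark 4.4.** With $m=0$ the complexity is $\Theta(\rho\sqrt\ell)$. If a deterministic method needs only $\rho\sqrt\ell/s$ calls, its worst-case number of misses satisfies $m\ge(c^2s^2-1)\ell$ or $m>d/2-1$.

### 4.1 Allowing $m\ge1$ misses

Fix $\theta,\kappa\in(0,1]$ and set $v_0=x_0$. Iteration $k$ of **ATRPPM** makes one call at
$$
u_k=(1-\theta)x_k+\theta v_k,
$$
with any $\lambda_k\ge0$. If the call is inactive, the method stops and returns its answer $z_k$. Otherwise let $e_k$ be the normal. For an active call, put $p_k=\langle e_k,x_k-z_k\rangle$.

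- **Accept** if the call is active and $p_k>t/2$:
$$x_{k+1}=z_k,\qquad v_{k+1}=v_k-\frac{\kappa t^2}{2\theta p_k}\,e_k.$$
- **Reject** otherwise:
$$x_{k+1}=x_k,\qquad v_{k+1}=v_k-\frac{t}{2\theta}\,e_k.$$

**Theorem 4.5.** *Under Assumption 4.1, $f(x_k)$ is nonincreasing and no accepted call is a miss. After $K_a$ acceptances and $K_r$ rejections, with $K=K_a+K_r$,*
$$
f(x_K)-f_{\inf}\le\exp\!\Big(-\theta K_a-\frac\theta\kappa\Big(\frac{K_r}4-\theta^2\rho^2\Big)\Big)\,\big(f(x_0)-f_{\inf}\big).
$$

Rejections also count toward the guarantee, so the method may stop when its miss budget runs out.

**Corollary 4.6.** *Let Assumption 4.1 hold, let $0<L\le\rho^2$, and let $m$ be an integer with $1\le m\le8(\rho L)^{2/3}$. Run ATRPPM with*
$$\lambda_k=0,\qquad\theta=\frac{\sqrt{m/8}}{\rho},\qquad\kappa=\frac{\theta m}{8L}.$$
*Unless it stops earlier, return $x_K$ as soon as $K_r=m$ or $K_a=\lceil2L/\theta\rceil$. The output has relative accuracy $e^{-L}$. There are at most $m$ misses and at most $m+6\rho L/\sqrt m$ calls.*

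**Remark 4.7 (Regularization).** For $\lambda_k>0$, an inactive call means that the proximal displacement $\|u_k-\operatorname{prox}_{f/\lambda_k}(u_k)\|$ is below $t$. Under the rule $\lambda_k\le\lambda_k^\star$ of Li et al. (2026), applied at $u_k$, this happens only within distance $t$ of the solution set. Theorem 4.5 therefore accelerates their linear regime while keeping the subproblems strongly convex.

### 4.2 Allowing no misses

**GTRPPM** steers the iterate toward a guide point $y_k$. Set $y_0=x_0$ and $\mathcal K_0=\mathcal B_{R+t}(x_0)$. Iteration $k$ makes a call with $\lambda=0$ at
$$u_k=\operatorname{Proj}_{\mathcal B_t(x_k)}(y_k)$$
and sets $x_{k+1}=z_k$. It stops if the call is inactive. Otherwise it forms
$$\mathcal K_{k+1}=\mathcal K_k\cap\{y:\langle e_k,y-z_k\rangle\le t/4\}$$
and obtains $y_{k+1}\in\mathcal K_{k+1}$ from the chasing rule of Fact B.2.

**Theorem 4.8.** *Under Assumption 4.1, GTRPPM never misses and returns an exact minimizer within $1+9C_{\rm ch}\sqrt d\,\rho$ calls, where $C_{\rm ch}$ is the absolute constant of Fact B.2.*

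### 4.3 Lower bounds

The adversary hides $n$ affine pieces of the objective, which must be found in order. It answers every long jump with a new constraint that makes the jump infeasible. The constraint is tilted in an unused direction, so the minimizer stays feasible after a small shift. These shifts are orthogonal, which produces the square root of $m$.

**Theorem 4.9.** *Let $m\ge0$ and $n\ge1$ be integers with $m+n\le(\rho/200)^2$ and $d\ge m+5n-3$. In settings 1 and 2 of Theorem 4.3, a local method with budget $m$ that guarantees relative accuracy $3^{-n}$ needs at least*
$$\frac{n\rho}{60\sqrt{m+n}}$$
*calls in the worst case.*

**Theorem 4.10.** *Let $m\ge0$ and $n\ge1$ be integers such that*
$$Q:=n\Big\lfloor\frac{\rho}{192\sqrt{m+n}}\Big\rfloor\ge80(m+1).$$
*In setting 3 of Theorem 4.3, a local method with budget $m$ and target relative accuracy $3^{-n}$ needs at least $Q/80$ calls.*

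## 5 Conclusion

For $d\ge2(m+1)$, trust-region proximal methods can be accelerated only by posing subproblems that miss, and the cost is quadratic in the speed-up. The results count exact subproblem solves, not arithmetic operations. They leave open the trade-off for $m>d/2-1$, where Example 1.2 shows different behavior, and the randomized complexity in low dimension.

## References

- K. Ball. An elementary introduction to modern convex geometry. *Flavors of Geometry*, 1997.
- S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. SODA, 2020.
- Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. NeurIPS, 2020.
- Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. NeurIPS, 2022.
- [CN26] Chasing nested convex bodies optimally. arXiv:2612.21049, 2026.
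- R. DeVore, G. Petrova, P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.*, 2013.
- J. Friedman, N. Linial. On convex body chasing. *Discrete Comput. Geom.*, 1993.
- K. Gruntkowska, H. Li, A. Rane, P. Richtárik. The ball-proximal (="broximal") point method. arXiv:2502.02002, 2025.
- O. Güler. New proximal point algorithms for convex minimization. *SIAM J. Optim.*, 1992.
- G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.*, 2015.
- C. Lemaréchal, A. Nemirovskii, Y. Nesterov. New variants of bundle methods. *Math. Program.*, 1995.
- H. Li, K. Gruntkowska, P. Richtárik. Stabilized proximal point method via trust region control. arXiv:2604.02943, 2026.
- R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.
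- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 1983.
- P. Richtárik, H. Li. A sharper theory of ball-proximal optimization: convergence and radius selection. arXiv:2609.35147, 2026.
- R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, 1976.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

## A Notation

Norms are Euclidean, logarithms are natural, and $\log(1/0)=+\infty$. We write $\Delta(x)=f(x)-f_{\inf}$. The indicator function of a set $\mathcal C$ is $\iota_{\mathcal C}$, and $P_U$ is the orthogonal projection onto a subspace $U$.

## B Facts and Lemmas

### B.1 Facts

**Fact B.1** (Richtárik and Li, 2026, Theorem 3.4). Under Assumption 4.1, BPM reaches relative accuracy $e^{-L}$ within $\lceil\rho\sqrt{L/2}\rceil$ calls and a minimizer within $\lceil\rho^2\rceil$ calls.

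**Fact B.2** ([CN26], Euclidean case). There are an absolute constant $C_{\rm ch}$ and an online rule with the following property. Given $y_0\in\mathbb R^d$ and compact convex sets $\mathcal K_1\supseteq\mathcal K_2\supseteq\cdots$ with nonempty interiors, it selects $y_k\in\mathcal K_k$ so that, for every $N$,
$$\sum_{k<N}\|y_{k+1}-y_k\|\le C_{\rm ch}\sqrt d\,\operatorname{dist}(y_0,\mathcal K_N).$$

The rule can be taken deterministic, since passing to expectations preserves feasibility and does not increase movement. This fact is needed only for Theorem 4.8, and hence for the upper bound when $\ell=d$. Using Bubeck et al. (2020) instead would lose a factor $O(\sqrt{\log d})$ there.

**Fact B.3** (Ball, 1997, Lemma 2.2). If $w$ is uniform on the unit sphere of $\mathbb R^D$ and $\|u\|\le1$, then $\Pr(|\langle w,u\rangle|>s)\le2e^{-Ds^2/2}$ for $s\ge0$.

### B.2 Useful Lemmas

**Lemma B.4 (Active calls).** *Let $f$ be admissible, and let an active call return $z$ with normal $e$. Then $b:=\langle e,z-x_\star\rangle\ge0$. If $x\in\operatorname{dom}f$ and $p:=\langle e,x-z\rangle>0$, then*
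$$\Delta(z)\le\frac b{b+p}\,\Delta(x).$$

**Lemma B.5 (Slowly growing hulls are thin).** *Let $u_0=0,u_1,\dots,u_N$ lie in a Euclidean space, with $\operatorname{dist}(u_k,\operatorname{conv}\{u_0,\dots,u_{k-1}\})\le s$ for all $k\ge1$, where $s>0$. For every $\delta\ge4s$, some linear subspace of dimension at most $4Ns/\delta$ lies within distance $\delta$ of every $u_k$.*

## C Calls without Certificates

**Lemma C.1.** *Suppose that an infeasible call reports only that it is infeasible. In Corollary 4.6, each certificate can be replaced by $O(\log(m+1))$ additional calls. The numbers of calls and misses therefore grow by at most $O(m\log(m+1))$.*

## D Proofs of Lemmas and Theorems

### D.1 Proof of Theorem 4.3

Put $W=(\rho\ell)^{2/3}$. Then $1\le\ell\le W\le\rho^2$.

**Upper bound.** BPM never misses, since it is a descent method whose ball contains the current iterate. There are four cases.

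- If $\ell=\rho^2$, BPM terminates in $\lceil\rho^2\rceil\le2W$ calls.
- If $\ell=d$, then $m\le\ell$, so $H\ge\rho\sqrt{d/2}$. Apply Theorem 4.8.
- If $\ell=L\ge m$, then $H\ge\rho\sqrt{L/2}$. Apply Fact B.1.
- If $\ell=L<m$, apply Corollary 4.6 with budget $\min\{m,\lceil W\rceil\}$. It uses at most $2W+6\max\{\rho L/\sqrt m,W\}=O(H)$ calls.

**Lower bound.** Fix $\gamma=10^{-12}$ and consider a method with at most $N$ calls.

At least one call is needed. Indeed, take three equally spaced points $a$ on a circle of radius $R$ about $x_0$. No point has relative accuracy $1/3$ for two of the functions $\|x-a\|$. Since $H\le2\rho^2$, this settles the case $\rho\le\gamma^{-3/2}$.

Now let $\rho>\gamma^{-3/2}$, so that $\gamma W\ge1$. If both $N$ and $m$ exceed $\gamma W$, then $H\le(1+\gamma^{-1/2})W=O(N)$ and we are done. Otherwise the method respects the budget $m'=\min\{m,\lfloor\gamma W\rfloor\}$.

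Put $n=\max\{1,\lfloor\gamma\ell\rfloor\}$. Then
$$
\gamma\ell/2\le n\le\ell,\qquad3^{-n}\ge\varepsilon,\qquad m'+n\le2\gamma W\le2\gamma\rho^2,\qquad m'+5n-3\le d.
$$
Hence Theorem 4.9 applies to $(m',n)$. So does Theorem 4.10, because
$$Q\ge\frac{n\rho}{384\sqrt{m'+n}}\ge\frac{\sqrt\gamma\,W}{1100}\ge160\gamma W\ge80(m'+1).$$
In all three settings we obtain $N=\Omega(\rho\ell/\sqrt{m'+n})$. Since $m'+n\le\min\{m+\ell,2W\}$, this is $\Omega(H)$. ∎

### D.2 Proof of Theorem 4.5

By Lemma B.4, accepted steps do not increase $f$, so they are not misses. We may assume $\Delta(x_K)>0$. Define
$$
\Psi_k=\frac{\theta^2}{t^2}\|v_k-x_\star\|^2+\frac\kappa\theta\log\frac{\Delta(x_k)}{\Delta(x_0)},\qquad\xi_k=\frac\theta t\langle e_k,v_k-x_\star\rangle.
$$
An update $v_{k+1}=v_k-a(t/\theta)e_k$ decreases the first term of $\Psi_k$ by $2a\xi_k-a^2$.

For an active call, put $b_k=\langle e_k,z_k-x_\star\rangle\ge0$. Take the inner product of $\theta(v_k-x_\star)=(u_k-x_\star)-(1-\theta)(x_k-x_\star)$ with $e_k$. This gives
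$$
t\xi_k=(t+b_k)-(1-\theta)(b_k+p_k)=t-(1-\theta)p_k+\theta b_k.\tag{1}
$$

**Rejected step.** If the call is active, then $p_k\le t/2$, and (1) gives $\xi_k\ge1/2$. If it is infeasible, applying the certificate to $(1-\theta)x_k+\theta x_\star\in\operatorname{dom}f$ gives $\xi_k\ge1$. In both cases $a=1/2$, so $\Psi_k-\Psi_{k+1}\ge1/4$.

**Accepted step.** Put $P=p_k/t>1/2$ and $S=\theta(b_k+p_k)/t>0$. Then (1) reads $\xi_k=1-P+S$, and $a=\kappa/(2P)\le1$. By Lemma B.4,
$$\log\frac{\Delta(x_k)}{\Delta(x_{k+1})}\ge\frac{p_k}{b_k+p_k}=\frac{\theta P}S.$$
Therefore
$$
\Psi_k-\Psi_{k+1}\ge\frac{\kappa P}S+2a(1-P+S)-a^2=\kappa\Big(\frac PS+\frac SP-1\Big)+2a-a^2\ge\kappa.
$$

Summing over the iterations yields
$$\Psi_K\le\theta^2\rho^2-\kappa K_a-K_r/4.\tag{2}$$
Dropping the squared distance in $\Psi_K$ proves the claim. ∎

### D.3 Proof of Corollary 4.6

We have $m/8\le(\rho L)^{2/3}\le\rho^2$. Hence $\theta\le1$ and $\kappa=(m/8)^{3/2}/(\rho L)\le1$.

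An inactive call returns a minimizer and is not a miss. If no such call occurs, the exponent in Theorem 4.5 equals
$$-\theta K_a-2LK_r/m+L,$$
which is at most $-L$ under either stopping condition. Only rejected calls can miss. The number of calls is at most $m+\lceil2L/\theta\rceil-1\le m+4\sqrt2\,\rho L/\sqrt m$. ∎

### D.4 Proof of Theorem 4.8

Since $x_k\in\mathcal B_t(u_k)$, the objective never increases and no call misses. By Lemma B.4, each $\mathcal K_k$ contains $\mathcal B_{t/4}(x_\star)$, so Fact B.2 applies.

Consider an active call. Put
$$D_k=\|y_k-x_k\|,\qquad\delta_k=\|y_{k+1}-y_k\|,\qquad\xi=\langle e_k,y_k-z_k\rangle,$$
and let $s=\|y_k-u_k\|=\max\{D_k-t,0\}$. Since $u_k=z_k+te_k$,
$$s^2=\|y_k-z_k\|^2-2t\xi+t^2.$$

If $\xi<t/2$, then $\|y_k-z_k\|<s$. In particular $s>0$, so $s=D_k-t$.

If $\xi\ge t/2$, then $y_{k+1}\in\mathcal K_{k+1}$ forces $\delta_k\ge t/4$. Thus $\|y_k-z_k\|\le s+t\le D_k-t+8\delta_k$.

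In both cases $D_{k+1}\le D_k-t+9\delta_k$. Since $D_0=0$, after $N$ active calls we have
$$Nt\le9\sum_{k<N}\delta_k\le9C_{\rm ch}\sqrt d\,R.$$
The first inactive call returns a minimizer. ∎

### D.5 Proof of Theorem 4.9

Take $x_0=0$ and set
$$
b=\frac R{2\sqrt n},\qquad\beta=\frac R{2\sqrt{m+n}},\qquad\eta=\frac\beta b\le1,\qquad q=\Big\lfloor\frac\beta{24t}\Big\rfloor.
$$
Since $\beta\ge100t$, we have $q\ge\beta/(30t)$. It therefore suffices to defeat a method with fewer than $nq$ calls. Treat its output as one more center, and divide the centers into at most $n$ consecutive phases of length $q$.

**The functions.** The adversary creates a unit vector $g_i$ at the start of phase $i$. It also creates at most $m+1$ affine functions $a_j$, called *walls*, each with a unit vector $w_j$. All the $g_i$ and $w_j$ will be orthonormal. Using the objects created so far, define
$$
G(x)=\max\Big\{0,\ \max_i3^{-i}\big(b-\langle g_i,x\rangle\big)\Big\}.\tag{3}
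$$
With $\Lambda_j=(4\rho)^{m+2-j}$, the current functions in settings 1 and 2 are, respectively,
$$
f=G+\iota_{\{a_j\le0\ \forall j\}}\qquad\text{and}\qquad f=\max\Big\{G,\ \Lambda_0(\|\cdot\|-R),\ \max_{j\ge1}\Lambda_ja_j\Big\}.
$$

**The adversary.** It keeps a list of *passed* centers, initially $\{0\}$. It also keeps the orthogonal complement $U$ of the vectors created so far, and a subspace $T\subseteq U$. Whenever a vector is created, both subspaces are intersected with its orthogonal complement.

At the start of phase $i$, it chooses a new $T\subseteq U$ of largest dimension such that $\|P_Tu\|\le\beta/8$ for all passed $u$. It then creates $g_i\in T$. During the phase, let
$$\psi(x)=\eta|\langle g_i,x\rangle|+\|P_Tx\|,\qquad h_r=\beta/4+5tr.$$
Initially $\psi\le h_0$ at the passed centers, and shrinking $T$ cannot increase $\psi$. The $r$-th center $u$ of the phase is handled by the first applicable rule.

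1. If $\psi(u)>h_r$, choose a unit $w\in T$ with $\langle w,u\rangle=\|P_Tu\|$, and a sign $\sigma$ with $\sigma\langle g_i,u\rangle=|\langle g_i,u\rangle|$. Create $w$ and the wall
$$a(x)=\eta\sigma\langle g_i,x\rangle+\langle w,x\rangle-h_{r-1}-2t.$$
2. If $P_Uu$ is farther than $3t$ from the convex hull of the passed centers projected onto $U$, separate it from that hull. This gives a unit $w\in U$ with $\langle w,u\rangle>h+3t$, where $h\ge0$ is the maximum of $\langle w,\cdot\rangle$ over the passed centers. Create $w$ and the wall
$$a(x)=\langle w,x\rangle-h-t.$$
3. Otherwise, add $u$ to the passed centers.

The adversary then answers according to the current function, with any valid certificate. It stops after the last center or after creating wall $m+1$.

By induction, $\psi\le h_{r-1}$ at all passed centers just before the $r$-th center is handled. Walls from rule 1 are $2$-Lipschitz, and walls from rule 2 are $1$-Lipschitz. Hence every new wall satisfies
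$$
a\le0\ \text{ on the balls of all centers passed so far},\qquad a\ge t\ \text{ on }\mathcal B_t(u).\tag{4}
$$

**There are enough directions.** Suppose that phase $i$ starts with $j\le m$ walls. Projections are linear and nonexpansive, so the passed centers, projected onto the current $U$, satisfy the hypothesis of Lemma B.5 with $s=3t$.

Take $\delta=\beta/8\ge12t$. The lemma gives a subspace of $U$ of dimension at most $12(i-1)qt/\delta\le4(i-1)$. Its orthogonal complement in $U$ is a candidate for $T$. Thus
$$\dim T\ge d-(i-1)-j-4(i-1)\ge m+2-j.$$
Each new vector lowers this dimension by at most one. There is therefore room for $g_i$ and for all remaining walls.

**The functions are admissible.** At any stage, let $x_\star=b\sum_ig_i-\beta\sum_jw_j$. Then $\|x_\star\|^2\le nb^2+(m+1)\beta^2\le R^2$. Since $\eta b=\beta$, every wall is nonpositive at $x_\star$. Hence $f(x_\star)=0=f_{\inf}$. By (4), $f(0)=b/3$.

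**Earlier answers remain correct.** First let $x$ lie in the ball of a center passed in phase $i$. Then $\eta|\langle g_i,x\rangle|\le h_q+t\le\beta/2$. For $l>i$, the choice of $T$ in phase $l$ gives $|\langle g_l,x\rangle|\le\beta/8+t\le b/2$. Consequently
$$
3^{-i}\big(b-\langle g_i,x\rangle\big)\ge3^{-i}b/2\ge3^{-l}\big(b-\langle g_l,x\rangle\big).\tag{5}
$$
By (4) and (5), later objects do not change $f$ on this ball.

Next consider the ball of the center that created wall $j$. In setting 1 it is infeasible by (4), and it stays infeasible. All certificates remain valid, because the domain only shrinks.

In setting 2, every later piece of $f$ is at most $2\Lambda_{j+1}\max\{R,\|x\|\}$. For $x$ in this ball there are two cases:

- If $\|x\|\le2R$, that bound is at most $4R\Lambda_{j+1}=\Lambda_jt\le\Lambda_ja_j(x)$.
- If $\|x\|>2R$, it is at most $\Lambda_0(\|x\|-R)$.

So $f$ does not change on the ball. Moreover $f\ge\Lambda_jt\ge4R>f(0)$ there, so the call is a miss.

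**Conclusion.** The transcript is always consistent with the current admissible function. Every wall created at an actual call counts against the budget, so at most $m$ walls arise before the output $\hat x$ is handled.

If $\hat x$ creates a wall, then $f(\hat x)>f(0)$. If it is passed, then (5) gives $f(\hat x)\ge3^{-n}b/2>3^{-n}f(0)$. The method fails in both cases. ∎

### D.6 Proof of Theorem 4.10

Suppose that the method makes at most $N<Q/80$ calls, so $N+1\le Q/40$. Take $x_0=0$ and set
$$b=\frac R{2\sqrt n},\qquad\beta=\frac R{16\sqrt{m+n}},\qquad\eta=\frac\beta b\le1,\qquad q=\Big\lfloor\frac\beta{12t}\Big\rfloor.$$
Then $Q=nq\le\rho^2$ and $b\ge\beta\ge12t$.

**A random function.** Order the *slots* $(i,r)\in\{1,\dots,n\}\times\{1,\dots,q\}$ lexicographically. Draw a uniformly random orthonormal family $(g_i),(w_{i,r})$. Independently, *occupy* each slot with probability $\pi=40(m+1)/Q$. An occupied slot carries the wall
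$$a_{i,r}(x)=\eta\langle g_i,x\rangle+\langle w_{i,r},x\rangle-6tr.$$
Let $f$ equal the function $G$ of (3) where $\|x\|\le R$ and all walls are nonpositive, and let $f=+\infty$ elsewhere.

For an infeasible call, take the shortest initial list of walls that, together with $\|x\|\le R$, defines a set disjoint from the ball. The certificate is the unit vector pointing to the center from its projection onto that set.

By Chebyshev's inequality, the number $Y$ of walls satisfies
$$20(m+1)<Y<60(m+1)\tag{6}$$
with probability at least $0.9$. In that case the point $b\sum_ig_i-\beta\sum_{\rm occupied}w_{i,r}$ has norm at most $R$ and value $0$. Thus $f$ is admissible, and $f(0)=b/3$.

**A simulation.** We reveal the instance gradually and answer each call using only the revealed pieces. Run the method for at most $N$ calls and treat its output as one more center, using $0$ if it has produced none.

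A center with $\|u\|>2R$ is infeasible and reveals nothing. For any other center, repeat the following while unopened slots remain.

1. Let $(i,r)$ be the first unopened slot. Reveal $g_i$ and compute $\zeta=\eta\langle g_i,u\rangle-6tr$. If $\zeta\le-3t$, stop.
2. Open the slot, revealing $w_{i,r}$ and whether it is occupied. If it is occupied and $\zeta>3t$, stop.

Let $\mathcal E$ be the event that each such center $u$ satisfies $|\langle w,u\rangle|\le t$ for every direction $w$ still hidden when $u$ is chosen.

Given the revealed data and the method's randomness, a hidden direction is uniform on the unit sphere of a subspace of dimension at least $d-2Q$. By Fact B.3,
$$\Pr(\mathcal E^c)\le4Q^2\exp\big(-(d-2Q)/(8\rho^2)\big)\le0.1,$$
provided the constant $C$ in the dimension assumption is large enough.

**The simulation is exact on $\mathcal E$.** After a stop in step 2, the last wall is at least $\zeta-3t>0$ on the ball, so the call is infeasible.

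After a stop in step 1, the following hold on the ball:

- Unopened walls with first index $i$ are at most $\zeta+3t\le0$.
- Walls with a larger first index are at most $4t-6t<0$.
- We have $\eta\langle g_i,x\rangle\le6tq\le\beta/2$, and $|\langle g_l,x\rangle|\le2t\le b/2$ for $l>i$. Hence (5) holds.

In both cases the hidden pieces affect neither $f$ on the ball nor the certificate. If no unopened slot remains, nothing is hidden.

**Few walls are opened.** Call a slot *borderline* if it is opened with $-3t<\zeta\le3t$. On $\mathcal E$, a newly revealed $g_i$ causes an immediate stop. Consecutive slots with the same $i$ have values of $\zeta$ that differ by $6t$. So each center opens at most one borderline slot.

Let $Z$ count the centers whose first borderline slot is occupied. Occupation is independent of everything revealed earlier, so $\mathbb EZ\le(N+1)\pi\le m+1$. By Markov's inequality, $Z<10(m+1)$ with probability at least $0.9$.

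With probability at least $0.7$, this bound, (6) and $\mathcal E$ all hold. Each opened wall that is not borderline ends the processing of an infeasible center. There are at most $m+1$ such centers, including the output. Thus fewer than $11(m+1)<Y$ walls are opened, and some slot stays unopened.

The output therefore either lies outside the domain or causes a stop in step 1. In the latter case (5) gives $f(\hat x)>3^{-n}f(0)$. So with probability at least $0.7$, the function is admissible and the method fails. This contradicts the assumed success probability. ∎

### D.7 Proof of Lemma B.4

We claim that $\langle e,y-z\rangle>0$ implies $f(y)>f(z)$. Otherwise, for small $s>0$, the point $z+s(y-z)$ would be strictly closer to the center than $z$ and would have no larger value of $f$. This contradicts optimality when $\lambda>0$. When $\lambda=0$, it contradicts optimality or the choice of the nearest solution.

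Taking $y=x_\star$ shows that $b\ge0$. For $b/(b+p)<s\le1$, the point $y=x_\star+s(x-x_\star)$ satisfies $\langle e,y-z\rangle=s(b+p)-b>0$. Hence $\Delta(z)\le\Delta(y)\le s\Delta(x)$. Let $s$ decrease to $b/(b+p)$. ∎

### D.8 Proof of Lemma B.5

Let $\operatorname{vol}(y_1,\dots,y_j)$ be the $j$-dimensional volume of the parallelotope spanned by these vectors, with value $1$ for $j=0$. Put $\mathcal P_k=\operatorname{conv}\{u_0,\dots,u_k\}$ and
$$V_k=\max\big\{(2/\delta)^j\operatorname{vol}(y_1,\dots,y_j):\ j\ge0,\ y_1,\dots,y_j\in\mathcal P_k\big\}.$$
Then $V_0=1$ and $V_k\ge1$. Volume is convex in each argument, so $V_k$ is attained at distinct points among $u_0,\dots,u_k$.

If $u_k$ is not one of them, then $V_k=V_{k-1}$. Otherwise, its distance from the span of the others is at least $\delta/2$, since deleting it cannot increase the value. Replacing $u_k$ by its nearest point in $\mathcal P_{k-1}$ lowers this distance by at most $s$. Therefore
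$$V_{k-1}\ge(1-2s/\delta)V_k\ge2^{-4s/\delta}V_k,$$
where we used $1-x\ge4^{-x}$ on $[0,1/2]$. It follows that $V_N\le2^{4Ns/\delta}$.

Now repeatedly select a point $u_k$ at distance more than $\delta$ from the span of those already selected. After $j$ selections, $2^j\le V_N$. The process thus ends with $j\le4Ns/\delta$, and the final span is the required subspace. ∎

### D.9 Proof of Lemma C.1

As long as $\Delta(x_k)>e^{-L}\Delta(x_0)$, inequality (2) gives $\|v_k-x_\star\|\le\sqrt2R$. By Lemma B.4, active calls satisfy $\|z_k-x_\star\|\le\|u_k-x_\star\|$. By induction, $\|x_k-x_\star\|\le\sqrt2R$ as well. Hence
$$s:=\|u_k-x_k\|\le2\sqrt2\,\theta R=t\sqrt m.$$
If this inequality fails, the target has been reached and the method can stop.

When $u_k$ is infeasible, bisect the segment $[x_k,u_k]$. An infeasible midpoint replaces the right endpoint. An active midpoint with $p=\langle e,x_k-z\rangle>t/2$ replaces the left endpoint.

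Any other outcome ends the search. An inactive call returns a minimizer. For an active call with $p\le t/2$, apply (1) with the midpoint's weight $\vartheta\in(0,\theta]$ in place of $\theta$. This gives $\langle e,v_k-x_\star\rangle\ge t/(2\vartheta)\ge t/(2\theta)$, which is all that a rejected step requires in Section D.2.

It remains to bound the length of the search. Let $u$ be a left endpoint with answer $z$, and put $\sigma=t^2/(2(s+t)^2)$. The point $y=z+\sigma(x_k-z)$ lies in $\operatorname{dom}f$, and
$$\|y-u\|^2\le t^2-\sigma t^2+\sigma^2(s+t)^2=t^2-\frac{t^4}{4(s+t)^2}.$$
Every infeasible center is therefore at distance at least $t^3/(8(s+t)^2)$ from $u$. The same holds for the initial endpoint $x_k$. Since the segment halves at each call, the search ends after $O(\log(m+1))$ calls. ∎
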